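# Existence of Equilibrium in Diffusion Games on Erdős–Rényi Networks above the Connectivity Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask when the competitive diffusion game with a fixed number of players has a pure-strategy Nash equilibrium on the Erdős–Rényi graph $G(n,p)$. For single seeds, we prove that an equilibrium exists with high probability for every $p\ge \ln n/n$. This was known for $p$ of order at least $\sqrt{\ln n/n}$. When $\ln^4 n\le np\le\sqrt n$, the equilibrium is unique up to permuting the players and consists of the vertices of highest degree. In the same range, and away from explicit thresholds, we give a necessary and sufficient condition for existence under arbitrary fixed seed budgets. Existence is then far from monotone in $p$. For three players with two seeds each and every fixed integer $t\ge3$, equilibria disappear when $(np)^t/n$ passes the logarithm of the golden ratio, and they return when it passes $\frac13\ln(np)$.

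**Keywords:** Competitive diffusion game, pure-strategy Nash equilibrium, Erdős–Rényi graphs, sharp threshold, potential function.

## I. Introduction

Firms that promote rival products by word of mouth must decide which members of a social network to approach first. The competitive diffusion game of Alon, Feldman, Procaccia and Tennenholtz [1] is a basic model of this decision. Each player seeds the network, all types spread at unit speed, and a vertex reached by two types at once turns gray and blocks both. The central question about the model is whether a stable choice of seeds exists.

On general networks the answer can be negative, even for two players and diameter two [3]. Existence has been studied on trees, paths, cycles, grids and hypercubes [4], [6], [7], [8]. Etesami and Başar [4] showed that deciding it is NP-hard, and Ito et al. [5] obtained further hardness results. In search of a more tractable setting, Etesami and Başar turned to $G(n,p)$ with $\ln n/n\le p\le\sqrt{\ln n/n^{1+\alpha}}$. They studied the utilities of two randomly placed seeds and gave the lower bound $1/(5p)$ on their expectation. They did not address whether these networks have an equilibrium.

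To our knowledge, the only existence result above the connectivity threshold is that of Alon et al., as corrected in [2]. It concerns single seeds and $p=\Omega(\sqrt{\ln n/n})$, and it uses a potential function that is available when adoption stops after one round. Competition between non-strategic seeds on other random graphs is analyzed in [9] and [10]. The latter also finds oscillations in the outcome that are caused by discrete time. Karmakar [11] studies a seeding game on a block model in which ties are broken at random and the players do not observe the graph.

In this paper the number of players and their budgets are fixed. We prove two main results, both holding with high probability.

First, with one seed per player, an equilibrium exists for every $p\ge\ln n/n$ (Theorem 2). For $np\le\sqrt n$ we identify it explicitly, and for $\ln^4n\le np\le\sqrt n$ we show that it is unique up to permutation.

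Second, we let the players choose sets of vertices, as in the formulation of [4]. For $\ln^4n\le np\le\sqrt n$, and away from explicit thresholds, we determine for every vector of budgets whether an equilibrium exists (Theorem 3). At certain densities a player gains by spending one of its own seeds to cancel a rival's, since fewer vertices then turn gray. Cancellations come in pairs, and a parity obstruction can rule out every equilibrium. For three players with two seeds each, the number of alternations between existence and nonexistence tends to infinity with $n$.

The equilibria here are exact, so a law of large numbers for the utilities is not enough. When $\ln^4n\le np\le\sqrt n$, all placements of distinct single seeds give asymptotically the same utility. Moreover, a player's utility can be about $\sqrt{np}$ times more sensitive to the growth of a rival than to its own. We therefore have to compare very close utilities, uniformly over all deviations, including those aimed at obstructing a rival.

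Section II describes the game. Section III follows the diffusion on $G(n,p)$ and derives the asymptotic utilities. Section IV compares nearly equal placements. Section V treats single seeds, Section VI treats general budgets, and Section VII concludes.

**Notations and Conventions:** We write
$$d=np,\qquad L=\ln n,\qquad \ell=\ln d,\qquad \lambda=-\ln(1-p),\qquad \sigma=\sqrt{L/d}.$$
The open and closed neighborhoods of a vertex or set are $N(\cdot)$ and $N[\cdot]$, and $\|\cdot\|$ is the $1$-norm. "Whp" means with probability tending to one as $n\to\infty$. The letters $c,C$ denote positive constants that may change from line to line. These and all implied constants depend only on the fixed parameters, and never on the profile. The notation $\tilde O$ also hides powers of $L$. Equilibrium always means pure-strategy Nash equilibrium.

## II. Competitive Diffusion Game

### A. Game Model

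There are $k\ge2$ players with budgets $s_1,\dots,s_k\ge1$. Put $K=\sum_i s_i$ and $s=\max_i s_i$. Player $i$ seeds a set of $s_i$ vertices. At time $0$, a vertex seeded by exactly one player takes that player's type, and we call this seed *live*. A vertex seeded by several players is gray. All other vertices are white. At each later step:

- a white vertex whose neighbors carry exactly one type adopts that type;
- a white vertex whose neighbors carry two or more types turns gray.

Gray vertices transmit nothing, and only white vertices change state. The utility $U_i$ is the final number of vertices of type $i$.

For a given profile, $u_i$ is the number of live seeds of player $i$, $D_i$ is the sum of their degrees, and $\bar u_i=\sum_{j\ne i}u_j$. A player with $u_i=0$ receives nothing and gains by moving a seed to a free vertex. Hence $u_i\ge1$ in every equilibrium.

We use one elementary fact [7, Observation 1] (compare [4, Lemma 1]). Suppose the players have distinct single seeds. If a vertex is at distance $t$ from the seed of player $i$ and farther from all other seeds, then it adopts type $i$ at time $t$.

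### B. Scales of the Random Network

Except in the last part of the proof of Theorem 2, we assume $L\le d\le C_0\sqrt{nL}$ for a fixed constant $C_0$. Define the integer $T$ and the number $x$ by
$$x=\frac{d^{T+1}}{n}\in\Big(\frac{\ell^2}{d},\ \ell^2\Big].$$
The types grow almost independently until time $T$ and collide at time $T+1$. Roughly, $x$ is the mean number of neighbors that a vertex has in the frontier of one seed at time $T$. Put
$$\xi=\lambda d^{T-1}=(1+O(p))\,x/d,\qquad E=\ell^2\sqrt L .$$
We have $1\le T\le L$ and $d^{T+2}>n$. If $T\ge2$, then $d\le n^{1/3+o(1)}$. If $T=1$, then $L\le3\ell$. If $d\le\sqrt n$ and $x>1$, then $T\ge2$.

By the Chernoff bound, a sum of independent indicators with mean $m$ lies within $C(\sqrt{mL}+L)$ of $m$, except with probability $n^{-K-12}$. Each such estimate therefore holds for all profiles and all times at once, except with probability $O(n^{-10})$. We assume throughout that these estimates hold. In particular, all degrees are $d+O(\sqrt{dL})$. Any two vertices have $O(L)$ common neighbors, and a union bound improves this to $O(1)$ when $T\ge2$.

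## III. Diffusion Process over Random Graphs

Fix a profile. Let $F_j(t)$ be the set of vertices that take type $j$ at time $t$, and let $R(t)$ be the set of white vertices at time $t$. Define
$$x_j(t)=\lambda|F_j(t)|,\quad X(t)=\sum_jx_j(t),\quad \rho(t)=\lambda|R(t)|,\quad w_j(t)=\frac{|F_j(t)|}{d^{t-1}},$$
and let $\mathbf x(t)=(x_j(t))_j$. Note that $x_j(T)=\xi w_j(T)$. We write $y\approx z$ for $|y-z|\le C(\sqrt{\lambda Lz}+\lambda L)$. The first lemma is the usual chain-binomial exposure.

**Lemma 1.** *Whp, for all profiles, all $j$ and all $t\ge0$,*
$$x_j(t+1)\approx\rho(t)e^{-X(t)}\big(e^{x_j(t)}-1\big),\qquad \rho(t+1)\approx\rho(t)e^{-X(t)}.$$
*Moreover, if $\rho(t)\le1/2$, then no vertex adopts a type after time $t+CL$.*

*Proof.* At step $t+1$, reveal the edges between $\bigcup_jF_j(t)$ and $R(t)$. These have not been examined before, and they determine the step. Each white vertex independently adopts type $j$ with probability $e^{-X(t)}(e^{x_j(t)}-1)$, and stays white with probability $e^{-X(t)}$. The Chernoff bound gives the two estimates. Once $\rho\le1/2$, the expected size of the frontier at least halves at every step. Markov's inequality and a union bound give the last claim. ∎

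When two profiles $S,S'$ are compared, primes refer to $S'$, and $\Delta_j(t)=w_j(t)-w_j'(t)$.

**Lemma 2.** *Whp the following hold for all profiles.*

*(i) $w_j(t)=D_j+O(E)$ for $1\le t\le T$, and $\rho(T)=d+O(E)$.*

*(ii) If $2\le r\le T$ and $d^r\le n^{3/4}$, then $\Delta_j(T)-\Delta_j(r)$ and $\rho(T)-\rho'(T)$ are both*
$$O\big(\xi\|\Delta(r)\|+\sqrt{Ld^{1-r}}+n^{-1/7}\big).$$

*Proof.* The bounds on degrees and common neighbors give $w_j(1)=D_j+O(E)=O(d)$ and $\rho(1)=d(1+O(p))$. This settles $T=1$.

Let $T\ge2$, so that $dT^2\sqrt{L/n}=O(n^{-1/7})$. Suppose all $w_j$ are $O(d)$ up to a time $t<T$. Then $X(t')=O(\lambda d^{t'})$ for $t'\le t$, and these terms sum to $O(x/d)$. Lemma 1 gives
$$\ln\frac{\rho(t+1)}d=-\sum_{t'=1}^tX(t')+O\big(T\sqrt{L/n}\big),\tag{1}$$
$$w_j(t+1)=\theta_j(t)w_j(t)+O\big(\sqrt{Ld^{1-t}}\big),\qquad \theta_j(t)=\frac{\rho(t)}d\,e^{-X(t)}\,\frac{e^{x_j(t)}-1}{x_j(t)},\tag{2}$$
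where the last fraction is $1$ if $x_j(t)=0$. Here $\theta_j(t)=1+O(\lambda d^t+T\sqrt{L/n})$. The increments of $w_j$ therefore sum to $O(x+\sqrt L)=o(d)$. This closes the induction and proves (i).

For (ii), let $\delta=\max_{r\le t\le T}\|\Delta(t)\|$. By (i), $\|\Delta(t)\|\le\delta+O(E)$ for $t<r$. Thus (1) gives, for $r\le t<T$,
$$\theta_j(t)-\theta_j'(t)=O\big(\lambda d^{t-1}\delta+\lambda d^{r-2}E+T\sqrt{L/n}\big).$$
Subtract the two recursions (2) and sum over $t$. Since $T\lambda d^{r-1}E\le n^{-1/4+o(1)}$, we get
$$\|\Delta(t)-\Delta(r)\|=O\big(\xi\delta+\sqrt{Ld^{1-r}}+n^{-1/7}\big)\qquad(r\le t\le T).$$
As $\xi=o(1)$, we may replace $\delta$ by $\|\Delta(r)\|$ on the right. The bound on $\rho(T)-\rho'(T)$ follows by subtracting the two instances of (1). ∎

Now fix a player $i$ and put
$$a=x_i(T),\quad b=X(T)-a,\quad \rho=\rho(T),\quad z=\rho e^{-a-b},\quad \beta=\rho e^{-b}(1-e^{-a}).$$
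With $\tau=\sum_{t\ge T+2}x_i(t)$, Lemma 1 gives
$$\lambda U_i=\sum_{t\le T}x_i(t)+\beta+\tau+O\big(\sqrt{\lambda L\beta}+\lambda L\big).\tag{3}$$
The late term $\tau$ is small, but it can exceed the differences that we need to resolve. We therefore also bound its variation between profiles.

**Lemma 3.** *Whp the following hold for all profiles.*

*(i) $\tau=O(de^{-y/2}+\lambda L)$, where $y=z\sum_{j\ne i}(e^{x_j(T)}-1)$.*

*(ii) If $b\ge x/2$, then $\tau=O(d^{-c})$. If also $b'\ge x/2$, then*
$$|\tau-\tau'|=O\big(d^{-c}\Lambda+d^{-10}+\lambda L+\mathbf 1_{x>1}\,d^{-c}L^2\sqrt\lambda\big),$$
*where $\Lambda=\|\mathbf x(T)-\mathbf x'(T)\|+|\ln(\rho/\rho')|$.*

*Proof.* We have $\tau\le x_i(T+2)+\rho(T+2)$. By Lemma 1, this is at most $Cd\exp(-\sum_{j\ne i}x_j(T+1))+C\lambda L$, and $\sum_{j\neq i}x_j(T+1)\ge y/2-C\lambda L$. This proves (i).

For (ii), recall that $X(T)=O(x)$. Hence some $j\ne i$ has $x_j(T)\ge\vartheta\max\{x,X(T)\}$, for a constant $\vartheta\in(0,1)$. Put $\zeta=d^{-\vartheta/4}$, and note that $\lambda L=o(\zeta)$. If $z\ge\zeta/e$, then $y\ge c\ell^2$, as the following three cases show:

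- if $X(T)\le1$, then $y\ge cdx\ge c\ell^2$;
- if $1<X(T)\le\ell/2$, then $y\ge c\sqrt d$;
- if $X(T)>\ell/2$, then $y\ge z(d^{\vartheta/2}-1)\ge cd^{\vartheta/4}$.

So $z\ge\zeta/e$ implies $\tau=O(d^{-10}+\lambda L)$. If instead $z\le\zeta$, then $\tau\le\rho(T+1)\le3\zeta$. This proves the first claim of (ii), and also the second when $\Lambda\ge1$.

Let $\Lambda<1$. Then $z$ and $z'$ differ by a factor of at most $e$. If both are at least $\zeta/e$, we are done. Otherwise both are at most $\zeta$, which forces $x>1$. Put $\nu=\sqrt{\lambda L\zeta}$. Lemma 1 gives
$$\rho(T+1)-\rho'(T+1)=O(\zeta\Lambda+\nu),\qquad e^{-x_j(T+1)}=\exp\big(-z(e^{x_j(T)}-1)\big)+O\big(\sqrt{\lambda L}\big).$$
As a function of $(\mathbf x(T),\ln\rho)$, the last exponential has bounded gradient on the half-space $z\le1$. Applying Lemma 1 once more, we see that
$$e_t=\|\mathbf x(t)-\mathbf x'(t)\|\quad\text{and}\quad r_t=|\rho(t)-\rho'(t)|$$
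are $O(\zeta\Lambda+\nu)$ at $t=T+2$. For $t\ge T+2$, Lemma 1 gives
$$e_{t+1}\le X(t)r_t+C\zeta e_t+C\nu,\qquad r_{t+1}\le r_t+C\zeta e_t+C\nu .$$
Both processes stop within $CL$ steps, and $\sum_{t\ge T+2}X(t)\le3\zeta$. Summing over these steps yields
$$\sum_te_t\le C\zeta\Big(\max_tr_t+\sum_te_t\Big)+O(\zeta\Lambda+L\nu),\qquad \max_tr_t\le C\zeta\sum_te_t+O(\zeta\Lambda+L\nu).$$
Since $\zeta=o(1)$, we conclude that $|\tau-\tau'|\le\sum_te_t=O(\zeta\Lambda+L\nu)$. ∎

**Proposition 1.** *Let $L^4\le d\le\sqrt n$. Whp, uniformly over all profiles with $u_i,\bar u_i\ge1$,*
$$U_i=(1+o(1))\,n\,f(u_i,\bar u_i),\qquad f(u,\bar u)=\frac{xu}d+e^{-x\bar u}\big(1-e^{-xu}\big).$$

*Proof.* Lemma 2(i) gives $x_j(T)=x(u_j+O(\sigma))$ and $\rho=(1+o(1))d$. Since $x\sigma=o(1)$, the first two terms of (3) sum to $(1+o(1))\,d\,f(u_i,\bar u_i)$. This quantity is at least a positive constant. The remaining terms are therefore negligible, by Lemma 3(ii). ∎

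**Remark 1.** For two distinct single seeds, the utility thus oscillates between $(1+o(1))\ell/p$ and $(1+o(1))n/4$ as $p$ varies. In this range of $d$, Proposition 1 replaces the bound $1/(5p)$ of [4] by an asymptotic formula.

## IV. Comparison of Seed Placements

In this section $L\le d\le\sqrt n$. Put
$$\gamma=\begin{cases}\sqrt d/L,&d\ge L^4,\\ d^{-1/4},&d<L^4,\end{cases}\qquad M=\begin{cases}1,&x\le1,\\ \sqrt d,&x>1.\end{cases}$$
We will see that $\gamma$ bounds from below the gaps between the best vertices. The factor $M$ bounds the value of obstructing a rival, relative to the value of growing. If $d\ge L^4$, then $E=o(\gamma)$.

**Lemma 4.** *There is a constant $c_1>0$ such that whp the following holds. Let $S,S'$ be profiles with $b,b'\ge x/2$ and $a\le b+1$, and put*
$$g=\Delta_i(T),\qquad h=\sum_{j\ne i}|\Delta_j(T)|+|\rho-\rho'|.$$
*If $g\ge\gamma/2$ and $Mh\le c_1g$, then $U_i(S)>U_i(S')$.*

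*Proof.* Put $\alpha=1+z$. If $x\le1$, then $\alpha\ge cd$ and $\beta=O(dx)$. If $x>1$, then $a\le b+1$ gives $\beta\le\rho e^{-b}\le\sqrt{e\rho z}$. In both cases
$$\beta\le CM\alpha\min\{x,1\},\qquad \alpha\xi\ge c/d.\tag{4}$$
Let $\eta=b-b'+\ln(\rho'/\rho)$. Then $\eta=O(\xi h/\min\{x,1\})$, which is $O(1)$ because $Mh\le c_1g=O(d)$. Since $a-a'=\xi g$, concavity gives $\rho e^{-b}(1-e^{-a'})\le\beta-z\xi g$. Therefore
$$\beta'=e^\eta\rho e^{-b}(1-e^{-a'})\le\beta-z\xi g+O(\alpha\xi Mh),$$
and also $\beta'=O(\beta)$. By Lemma 2(i) and $E/d=o(\gamma)$,
$$\sum_{t\le T}\big(x_i(t)-x_i'(t)\big)=\xi g+O\big(\xi(g+E)/d+\lambda\big)=(1+o(1))\xi g+O(\lambda).$$
In Lemma 3(ii) we have $\Lambda=O(\alpha\xi(g+h))$ by (4). Hence $d^{-c}\Lambda+d^{-10}=o(\alpha\xi g)$.

Three kinds of error remain. Note that $d^{T-1}\ge n^{1/4}$ and $d^{T-3/2}\ge n^{1/8}$ when $T\ge2$. After division by $\alpha\xi$, the errors are bounded as follows.

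- The term $\lambda L$ becomes $Ld^{1-T}/\alpha=O(Ln^{-1/4})$. For $T=1$ this uses $\alpha\ge cd$.
- If $x\le1$, the term $\sqrt{\lambda L\beta}$ becomes $O(\sqrt{Ld^{1-T}})$.
- If $x>1$, then $T\ge2$, and $\sqrt{\lambda L\beta}+L^2\sqrt\lambda$ becomes $O(L^2d^{5/4-T/2})=O(L^2\sqrt d\,n^{-1/16})$.

Each bound is $O(\sqrt d\,n^{-1/20})=o(\gamma)$. So (3) gives
$$\lambda\big(U_i(S)-U_i(S')\big)\ge\alpha\xi\big(g-O(Mh)-o(g)\big),$$
which is positive if $c_1$ is small. ∎

Next we collect some facts of a standard kind about extreme degrees (see [12, Chapter 3]). Let $\pi(m)=\mathbb P(\deg v=m)$ and $Q(m)=\mathbb P(\deg v\ge m)$. Let $m_0$ be the largest $m$ with $nQ(m)\ge\ln L$. We have
$$\frac{\pi(m-1)}{\pi(m)}=\frac md\cdot\frac{n-d}{n-m},\tag{5}$$
which is at most $e^{C\sigma}$ for $m\le d+O(\sqrt{dL})$. Hence $Q(m-1)\le e^{C\sigma}Q(m)+n^{-10}$ for every $m$, and
$$nQ(m_0-y)\le Ce^{C\sigma y}\ln L\qquad(y\ge0).\tag{6}$$
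Call a vertex *high* if its degree is at least $m_0-c_2\sqrt{dL}$. We fix $c_2>0$ so small that the right side of (6) is at most $n^{1/20}$ at $y=c_2\sqrt{dL}$.

**Lemma 5.** *Whp the following hold.*

*(i) At least $K+1$ vertices have degree at least $m_0$, and all degrees are at most $m_0+\lceil\sqrt d\rceil$.*

*(ii) If $d\ge L^4$, any two vertices of degree at least $m_0$ differ in degree by at least $\gamma$.*

*(iii) If $T\ge2$, no two high vertices are within distance $2$. If $d<L^4$, no two are within distance $8$, and the ball of radius $8$ around each high vertex induces a tree.*

*Proof.* (i) The number of vertices of degree at least $m_0$ has mean at least $\ln L$. Conditioning on the edge between two vertices shows that their indicators have covariance $O(pQ(m_0)^2)$. Chebyshev's inequality gives the first claim.

Applying (6) at the median degree shows that $m_0\ge d+c\sqrt{dL}$. By (5), $\pi(m+1)\le e^{-c\sigma}\pi(m)$ for $m\ge m_0$. Thus $nQ(m_0+\lceil\sqrt d\rceil)\le Ce^{-c\sqrt L}\ln L=o(1)$.

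(ii) For $m\ge m_0-1$ we have $\pi(m)=Q(m)-Q(m+1)=O(\sigma\ln L/n)$. Apart from the edge between them, two vertices have independent degrees. The expected number of offending pairs is therefore $O(\gamma\sigma\ln^2L)=o(1)$.

(iii) Prescribing a bounded number of edges changes the bound (6) by a constant factor. For fixed $r$, the expected number of paths of length at most $r$ with two high ends is thus $O(n^{1/10}d^r/n)$. This is $o(1)$ in both cases. If the ball of radius $8$ around a vertex contains a cycle, then the vertex lies in a connected unicyclic subgraph on at most $17$ vertices. For $d<L^4$, the expected number of such subgraphs with a high vertex is $O(d^{17}n^{-19/20})=o(1)$. ∎

**Lemma 6.** *Let $L^4\le d\le\sqrt n$. Whp the following holds. Suppose that $S,S'$ differ only in the strategy of player $i$, that each opponent has the same live seeds in both, and that $1\le u_i=u_i'\le\bar u_i$. Then $U_i(S)>U_i(S')$ in each of these cases:*

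*(a) $D_i-D_i'\ge c_2\sqrt{dL}$;*

*(b) $D_i-D_i'\ge\gamma$, and all seeded vertices of both profiles are high.*

*Proof.* We apply Lemma 4. Its conditions on $a,b,b'$ hold because $x_j(T)=x(u_j+O(\sigma))$. Lemma 2(i) gives $g=(1+o(1))(D_i-D_i')$ and $h=O(E)=o(g)$. This suffices when $x\le1$.

Let $x>1$. Then $T\ge2$, so $d^3/n\le\ell^2$. Fix $j\ne i$. Let $A_j$ be the set of live seeds of player $j$, and let $P_j$ be the set of vertices at distance exactly $2$ from $A_j$. Put $\kappa=1$ in case (a) and $\kappa=0$ in case (b). We claim that, in either profile,
$$w_j(2)=\frac{|P_j|}d-u_j\bar u_j\frac{d^3}n+O\Big(\kappa+\frac E{\sqrt d}\Big).\tag{7}$$

The set $F_j(1)$ omits $O(\kappa)$ vertices of $N(A_j)\setminus A_j$. This follows from the bound on common neighbors in case (a), and from Lemma 5(iii) in case (b). Let $P$ be the set of vertices outside $A_j\cup F_j(1)$ with a neighbor in $F_j(1)$. Then $|P|=|P_j|+O(\kappa d)$ and $F_j(2)\subseteq P$.

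Condition on the edges at the seeded vertices. Apart from at most $K$ seeded vertices, $|P\setminus F_j(2)|$ is a sum of independent indicators. Its mean is
$$|R(1)|\big(1-e^{-x_j(1)}\big)\big(1-e^{-X(1)+x_j(1)}\big)+O(d^3/n)=u_j\bar u_j\frac{d^4}n+O(E\sqrt d).$$
The mean is $O(d\ell^2)$, so the deviation from it is also $O(E\sqrt d)$. This proves (7).

The two main terms of (7) are the same for $S$ and $S'$. Also $\|\Delta(2)\|=O(g)$ by Lemma 2(i). Lemma 2(ii) with $r=2$ now gives
$$Mh=O\big(\kappa\sqrt d+E+\ell^2g/\sqrt d+\sqrt d\,n^{-1/7}\big)=o(g).\qquad∎$$

Close to the connectivity threshold, degrees are too coarse to rank the vertices. Let $Z_t(v)$ be the number of vertices at distance exactly $t$ from $v$, and put $W(v)=Z_4(v)/d^3$.

**Lemma 7.** *Let $L\le d<L^4$. Whp the $k+1$ vertices with the largest values of $W$ have degree at least $m_0-3\lceil\sqrt\ell\,\rceil$, and their values of $W$ differ pairwise by at least $\gamma$.*

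*Proof.* Explore the graph from $v$ by breadth-first search. Outside an event of probability $O(n^{-10})$, we have $Z_t=O(d^t)$ for $t\le4$. Given the first $t\le3$ levels, $Z_{t+1}$ is binomial with mean $dZ_t(1+O(n^{-1/2}))$. Three applications of the Chernoff bound give, for $1\le y\le m_0$,
$$\mathbb P\big(\deg v\ge m,\ |W(v)-\deg v|\ge y\big)\le CQ(m)e^{-cy^2}+O(n^{-10}).$$
Put $y_0=\lceil\sqrt\ell\,\rceil$ and $m_1=m_0-3y_0$. Take $m=m_0-3y$, and sum over all $v$ and all integers $y\in[y_0,m_0]$. By (6) and $\ln L\le\ell$, the sum is $o(1)$. So whp, for all such $y$, every vertex of degree at least $m_0-3y$ has $|W-\deg|<y$.

Vertices of degree at least $m_0$ thus have $W>m_0-y_0$. If $\deg v<m_1$, the choice $y=\lceil(m_0-\deg v)/3\rceil$ gives $W(v)<m_0-y_0$. With Lemma 5(i), this proves the first claim.

Vertices of degree at least $m_1$ are high, so whp they are more than $8$ apart. Fix $v\neq v'$. Reveal the ball of radius $4$ around $v'$, and then explore from $v$ in the rest of the graph. If $v$ and $v'$ are more than $8$ apart, this exploration finds the true values $Z_t(v)$.

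Given $Z_1\ge m_1$, the variable $Z_2$ is binomial with variance $\Theta(d^2)$. Hence $Z_2/d$ lies within $2\gamma$ of $W(v')$ with probability $O(\gamma)$. By Chebyshev's inequality, $|Z_4/d^3-Z_2/d|>\gamma$ has probability $O(1/(d\gamma^2))=O(\gamma)$. The expected number of offending pairs is therefore $O(\gamma n^2Q(m_1)^2)+o(1)$. This tends to zero, because $nQ(m_1)=d^{o(1)}$ by (6). ∎

## V. Existence of Nash Equilibrium with Single Seed Placement

In this section every player has one seed. When $d$ is slightly larger than $\sqrt n$, seeds typically have common neighbors, and the ranking argument no longer applies. We proceed in three steps. We construct an approximate potential, show that few vertices come close to maximizing it, and prove that its maximum beats every competitor by more than the approximation error. The last step adapts the idea of the isolation lemma [13].

**Lemma 8.** *If $\sqrt n<d\le C_0\sqrt{nL}$, then whp the single-seed game has an equilibrium.*

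*Proof.* Here $T=1$, $1<x=O(L)$ and $1/\lambda\le d$. For distinct seeds, $x_j(1)=x+\tilde O(d^{-1/2})$. Put
$$\alpha_0=1+de^{-kx},\qquad \beta_0=de^{-(k-1)x}\le d^{1/k}\alpha_0 .$$
For a set $A$ of vertices, let $R_A(t)$ be the white set when each vertex of $A$ is seeded with its own type. If $k=2$, put $J(\{v,v'\})=|N(v)\cap N[v']|$, which is symmetric in $v,v'$. If $k\ge3$, put $J=0$. For a $k$-set $A$, define
$$\Phi(A)=\sum_{v\in A}\deg v-|R_A(2)|+\beta_0J(A),\qquad \Psi(A)=\sum_{v\in A}\deg v+\frac{\beta_0}{\alpha_0}J(A).$$

*Step 1: $\Phi$ is an approximate potential.* Let player $i$ occupy $v_i\in A$, and put $B=A\setminus\{v_i\}$. We have
$$U_i=1+|F_i(1)|+|F_i(2)|+\tau/\lambda,$$
and $|F_i(1)|=\deg v_i+O(L)$. By Lemma 3(ii) with $\Lambda=\tilde O(d^{-1/2})$, the term $\tau/\lambda$ varies by only $\tilde O(d^{1/2-c})$ as $v_i$ varies.

Let $F$ be the set of vertices that adopt a type at time $1$ when only $B$ is seeded, and let $I=F\cap N[v_i]$. Then $|I|=O(L)$. When $A$ is seeded, the opponents' first frontier is $F\setminus I$. Hence $|F_i(2)|+|R_A(2)|$ counts the vertices of $R_A(1)$ with no neighbor in $F\setminus I$. It equals
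$$|R_B(2)|-|R_B(2)\cap N[v_i]|+\big|\{v\in R_A(1):\ v\text{ has a neighbor in }I\text{ and none in }F\setminus I\}\big|.$$

Condition on the edges at $A$. The second count is zero if $v_i\in F$. Otherwise, apart from $v_i$ itself, it is binomial with mean $\beta_0(1+\tilde O(d^{-1/2}))$. The third count is binomial with mean $\beta_0|I\setminus\{v_i\}|(1+\tilde O(d^{-1/2}))$. In both cases,
$$|F_i(2)|=|R_B(2)|-|R_A(2)|+\beta_0(|I|-1)+\tilde O(\alpha_0d^{1/4}).$$
For $k=2$ we have $|I|=J(A)$. For $k\ge3$ we have $\beta_0|I|=\tilde O(\alpha_0d^{1/3})$.

Put $\delta=\alpha_0d^{1/2-c}$ with $c>0$ small. We have shown that when one player moves to a free vertex, the changes in its utility and in $\Phi$ differ by at most $\delta$. It suffices to prove that whp some $k$-set exceeds all others in $\Phi$ by more than $\delta$.

*Step 2: there are few contenders.* We have $ne^{-kx}=(\alpha_0-1)d/x$. Also $\alpha_0x\ge cL$, since either $x\ge\ell/(2k)$ or $\alpha_0\ge\sqrt d$. Lemma 1 therefore gives $|R_A(2)|=|R_A(1)|e^{-X(1)}+O(\alpha_0\sqrt d)$. Here
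$$|R_A(1)|=n\big(1+\tilde O(1/d)\big),\qquad X(1)=kx+\lambda\sum_{v\in A}(\deg v-d)+\tilde O(1/d).$$
Expanding the exponential, we obtain
$$\Phi(A)=\alpha_0\Psi(A)+\Phi_0+O(\alpha_0\sqrt d),\tag{8}$$
where $\Phi_0$ is deterministic.

Call a vertex a *contender* if it lies in a $k$-set with $\Psi\ge\max\Psi-C_1\sqrt d$. The large constant $C_1$ is chosen in Step 3. The *$\Phi$-margin* of $v$ is $\max_{A\ni v}\Phi(A)-\max_{A\not\ni v}\Phi(A)$, and the $\Psi$-margin is defined in the same way. For either function, at most $k$ vertices have positive margin.

Let $G^{v,m}$ be obtained from $G$ by joining $v$ to a uniformly random set $Y$ of $m$ non-neighbors. Given the degree of $v$, the graphs $G^{v,m}$ and $G$ have the same law. So (5) shows that, for $m=O(\sqrt d)$ and every event $\mathcal E$,
$$\mathbb P(G^{v,m}\in\mathcal E)\le e^{C\sigma m}\,\mathbb P(G\in\mathcal E)+O(n^{-10}).\tag{9}$$
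The new edges raise $\Psi(A)$ by at least $m$ if $v\in A$, and by at most $k+\sqrt d$ otherwise. With $m=\lceil(C_1+2)\sqrt d\rceil$, they give any contender $v$ a positive $\Psi$-margin. Summing (9) over $v$ shows that the expected number of contenders is at most $e^{O(\sqrt L)}$. Let $\mathcal G$ be the event that the estimates above hold and that there are at most $d^{1/4}$ contenders. Then $\mathcal G$ holds whp.

*Step 3: the maximum is isolated.* Fix $v$ and an integer $m$ with $2\delta/\alpha_0\le m\le\sqrt d/L$. The set $Y$ meets a given closed neighborhood in $\tilde O(d^{-1/2})$ vertices on average. Given $G\in\mathcal G$, union bounds show that, with probability $1-o(1)$:

- $Y$ avoids the closed neighborhoods of all contenders;
- $Y$ has at most four vertices in each closed neighborhood.

Assume that both hold. The new edges then change every $\Psi(A)$ by $O(\sqrt d)$, with a constant independent of $C_1$. By (9), the graph $G^{v,m}$ also satisfies (8), except with probability $O(n^{-10})$. We can therefore choose $C_1$ so that, in both graphs, every set containing a non-contender of $G$ has $\Phi$ at least $\alpha_0\sqrt d$ below the maximum of $\Phi$ in $G$.

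Now let $A$ consist of contenders, so that $Y\cap N[A]=\emptyset$. The new edges leave $J(A)$ unchanged. To find their other effects, we apply the Chernoff bound given $Y$ and the edges at $A\cup\{v\}$, simultaneously for all $k$-sets $A$ with $Y\cap N[A]=\emptyset$.

- If $v\in A$, the degree sum rises by $m$, and $R_A(2)$ loses exactly $R_A(2)\cap N[Y]$. The size of this set is a sum of independent indicators with mean $(1+o(1))(\alpha_0-1)m$. So $\Phi(A)$ rises by $(1+o(1))\alpha_0m$.
- If $v\notin A$, the degree sum is unchanged, and $R_A(2)$ can lose only $v$ and vertices of $Y\cap R_A(2)$. The latter number $O(me^{-kx}+L)$. So $\Phi(A)$ changes by $o(\alpha_0m)$.

Consequently, if the $\Phi$-margin of $v$ lies in $[0,\delta]$ in $G$, then it lies in $[\alpha_0m/2,\,2\alpha_0m]$ in $G^{v,m}$. Let $m$ run over the powers of $5$ in its permitted range. There are at least $cL$ of them, and the resulting intervals are disjoint. Since $\sigma m\le1$, inequality (9) gives
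$$cL\cdot\mathbb P\big(\mathcal G,\ v\text{ has }\Phi\text{-margin in }[0,\delta]\big)\le C\,\mathbb P\big(v\text{ has positive }\Phi\text{-margin}\big)+O(n^{-9}).$$
The right side sums over $v$ to $O(1)$. Hence whp no vertex has $\Phi$-margin in $[0,\delta]$. If a set $A\ne A^*$ came within $\delta$ of a maximizer $A^*$, then any vertex of $A^*\setminus A$ would have such a margin. This completes the proof. ∎

We can now prove the first main result.

**Theorem 2.** *Fix $k\ge2$, and let $\ln n/n\le p\le1$. Whp the $k$-player diffusion game with single seeds on $G(n,p)$ has a pure-strategy Nash equilibrium. Moreover, whp:*

*(i) if $\ln n\le np<\ln^4n$, the $k$ vertices with the most vertices at distance exactly $4$ form an equilibrium;*

*(ii) if $\ln^4n\le np\le\sqrt n$, the equilibria are exactly the $k!$ assignments of the $k$ vertices of highest degree to the players.*

*Proof.* A move to an occupied vertex yields nothing, so we consider only moves to free vertices.

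(i) Let $S=(v_1,\dots,v_k)$ be the stated profile, and let $S'$ result from moving player $i$ to $v$. By Lemmas 5 and 7, the $v_j$ are high and more than $8$ apart, so $w_j(4)=W(v_j)$. Their degrees are $m_0+O(\sqrt d)$. Lemma 2(i) then gives $b,b'\ge x/2$ and $a\le b+1$. We apply Lemma 2(ii) with $r=4$, noting that $\sqrt{Ld^{-3}}\le1/d$.

Suppose first that $v$ is at distance more than $8$ from every opponent. Then $\Delta_j(4)=0$ for $j\ne i$, and $\Delta_i(4)=W(v_i)-W(v)\ge\gamma$. Hence $g=(1+o(1))\Delta_i(4)$ and $Mh=O((\ell^2g+1)/\sqrt d)=o(g)$.

Otherwise $v$ is not high, and Lemma 2(i) gives $g\ge c\sqrt{dL}$. For $j\ne i$, the ball of radius $8$ around $v_j$ is a tree. Among the vertices at distance $4$ from $v_j$, those within distance $4$ of $v$ all lie in one branch of this tree, so there are $O(d^3)$ of them. All the others adopt type $j$ at time $4$. Thus $\Delta_j(4)=O(1)$, and $Mh=O(\sqrt d+\ell^2g/\sqrt d)=o(g)$.

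In both cases, Lemma 4 shows that the move is unprofitable.

(ii) Suppose a player leaves the stated profile for a free vertex $v$. By Lemma 5, the degree of its seed falls by at least $\gamma$, and by at least $c_2\sqrt{dL}$ if $v$ is not high. By Lemma 6, the move is unprofitable.

Conversely, the seeds of an equilibrium are distinct. If they are not the top $k$ vertices, then one of those vertices is free. If some seed is not high, its owner gains by moving there, by Lemma 6(a). If all seeds are high, a player outside the top $k$ gains by moving there, by Lemma 6(b).

It remains to treat $d>\sqrt n$. Let $C_2$ be a large constant, and suppose first that $np^2(1-p)^{k-1}\ge C_2L$. Here we use the potential argument of [1], [2]. Whp, for all distinct seeds, each $F_j(1)$ has size at least $np(1-p)^{k-1}/2$, and every white vertex has a neighbor in each $F_j(1)$. So nothing is adopted after time $1$. With $A$ the set of seeds and $B=A\setminus\{v_i\}$,
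$$U_i=|N[A]|-|N[B]|+\mathbf 1\{v_i\text{ has a neighbor in }B\}.$$
A $k$-set that maximizes $|N[A]|$, and subject to this the number of edges inside $A$, is an equilibrium.

Now suppose $np^2(1-p)^{k-1}<C_2L$. If $p\le1/2$, Lemma 8 applies with a suitable $C_0$. If $p>1/2$, then $p\to1$ and $n(1-p)^k\to0$, so a fixed $k$-set is whp a dominating clique. Player $i$ then wins its own seed and every vertex outside $N[B]$, and no move can win more. ∎

## VI. Phase Transitions with Multiple Seeds

With several seeds, a player can cancel an opposing seed at the cost of one of its own. By Proposition 1, the value of doing so is governed by the sequence $e^{-xu}-e^{-2xu}$. Its increment from $u$ to $u+1$ is
$$e^{-xu}(1-e^{-x})\big(e^{-xu}+e^{-x(u+1)}-1\big).\tag{10}$$

**Definition 1.** For an integer $u\ge1$, let $\chi_u$ be the positive root of $e^{-u\chi}+e^{-(u+1)\chi}=1$. Thus $\chi_1=\ln\frac{1+\sqrt5}2$, and $\chi_u$ decreases to $0$. Let $\mu(x)$ be the least $u$ with $\chi_u\le x$, and put $u_i^*=\min\{s_i,\mu(x)\}$.

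**Definition 2.** A vector of nonnegative integers is *balanced* if no entry exceeds the sum of the others.

Such a vector is the degree sequence of a loopless multigraph if and only if it is balanced and has even sum [14].

**Theorem 3.** *Fix $k\ge2$, budgets $s_1,\dots,s_k$ with sum $K$ and maximum $s$, and $\varepsilon\in(0,1)$. Let $\ln^4n\le d=np\le\sqrt n$, and let $x$ be the unique number of the form $d^t/n$, with $t$ an integer, in $(\ln^2d/d,\ \ln^2d]$. Assume that*
$$|x-\chi_u|\ge\varepsilon\ \ (1\le u<s),\qquad |(K-2s+1)x-\ln d|\ge\varepsilon\ln d .$$
*Then whp the diffusion game on $G(n,p)$ has a pure-strategy Nash equilibrium if and only if at least one of the following holds:*

*(A) the vectors $(u_i^*)$ and $(s_i-u_i^*)$ are balanced, and $\sum_i(s_i-u_i^*)$ is even;*

*(B) $(K-2s+1)\,x>\ln d$.*

*If (B) fails, then whp each player $i$ has exactly $u_i^*$ live seeds in every equilibrium.*

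*Proof.* By passing to subsequences, we may assume that $x\to x_\infty\in[0,\infty]$, and that $u^*$ and the truth of (B) do not depend on $n$. For a profile with $1\le u_i\le\bar u_i$, and for $1\le u\le s_i$, put
$$\varphi_i(u)=f(u,\bar u_i-u_i+u)=\frac{xu}d+e^{-x(\bar u_i-u_i)}\big(e^{-xu}-e^{-2xu}\big).$$
If $x_\infty<\infty$, then
$$\varphi_i(u)\le(1-c)\,\varphi_i(u_i^*)\qquad(u\ne u_i^*).\tag{11}$$
Indeed, for $x_\infty=0$ we have $\varphi_i(u)\sim xu$ and $u_i^*=s_i$. For $0<x_\infty<\infty$, the term $xu/d$ is negligible, and (11) follows from (10) and the assumption on $x$.

*Necessity.* Consider an equilibrium. All $u_i$ are positive. Let $o_i$ be the number of seeds of player $i$ on vertices chosen by three or more players. These seeds and the live ones can be moved without reviving any opposing seed.

Suppose $u_i+o_i>\bar u_i$. Then player $i$ can cancel every live opposing seed and still have a live seed. Whp $G$ is $(K+1)$-connected [12, Chapter 7], so this move wins at least $n-K$ vertices. But Proposition 1 bounds the present utility by $(1-c)n$. Hence $u_i+o_i\le\bar u_i$.

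Suppose $o_i\ge1$. Moving one of these seeds to a free vertex is then profitable by Lemma 4, applied with $S$ the new profile. Indeed, $u_i+1\le\bar u_i$, $g\sim d$ and $Mh=O(\sqrt d\,E)=o(d)$. Hence $o_i=0$.

All cancelled seeds therefore occur in pairs. It follows that $(u_i)$ and $(s_i-u_i)$ are balanced and that the latter has even sum. It remains to show that $u=u^*$ or that (B) holds.

By making or undoing cancellations, player $i$ can reach the live counts $(u,\bar u_i-u_i+u)$ for any $1\le u\le s_i$. Proposition 1 gives $\varphi_i(u)\le(1+o(1))\varphi_i(u_i)$. If $x_\infty<\infty$, then (11) forces $u_i=u_i^*$ for all $i$.

Let $x_\infty=\infty$, so that every $u_i^*=1$, and put $H=\sum_ju_j$. Now $\varphi_i(u)\sim xu/d+e^{-x(H-2u_i+u)}$. Comparing $u_i$ with $u_i+1$, and with $1$, gives
$$u_i<s_i\ \Rightarrow\ x(H-u_i)\le\ell,\qquad\quad u_i>1\ \Rightarrow\ x(H-2u_i+1)\ge(1-o(1))\ell .$$
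Suppose $u\ne u^*$, and let $u_j>1$ be a largest entry of $u$. If some $u_i<s_i$, the two implications give $H-u_i\le H-2u_j+1$, since both sides are bounded integers. Then $u_i\ge2u_j-1>u_j$, a contradiction. So $u_i=s_i$ for all $i$. The second implication now reads $(K-2s+1)x\ge(1-o(1))\ell$, and (B) follows from the assumption on $x$.

*Sufficiency.* The case $s=1$ is covered by Theorem 2, so let $s\ge2$. If (B) holds, take $u_i=s_i$ for all $i$. This vector is balanced because (B) implies $K\ge2s$. If only (A) holds, take $u=u^*$.

Choose a loopless multigraph on the players with degrees $s_i-u_i$. List the vertices of $G$ by decreasing degree. Assign the first vertices to the edges of the multigraph, and let both ends of each edge seed its vertex. Distribute the next $\sum_iu_i$ vertices as live seeds, $u_i$ of them to player $i$. We show that this profile $S$ is an equilibrium.

Let player $i$ deviate to a profile $S'$ with live counts $(u',\bar u')$. We may assume $u'\ge1$. There are $\bar u_i+s_i-u_i$ vertices seeded by exactly one opponent, and player $i$ cancels at most $s_i-u'$ of them. Hence $\bar u'\ge\bar u_i-u_i+u'$, and so $f(u',\bar u')\le\varphi_i(u')$. We claim that
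$$(u',\bar u')\ne(u_i,\bar u_i)\ \Rightarrow\ f(u',\bar u')\le(1-c)f(u_i,\bar u_i).\tag{12}$$
There are three cases.

1. *Condition (B) holds, or $x_\infty=0$.* Then $\varphi_i(u)\sim xu/d$ or $\varphi_i(u)\sim xu$, respectively. Moreover $u_i=s_i$, and $u'=s_i$ forces $\bar u'=\bar u_i$.
2. *$0<x_\infty<\infty$.* If $u'\ne u_i$, we use (11). If $u'=u_i$ and $\bar u'>\bar u_i$, the value of $f$ is multiplied by at most $e^{-x}+o(1)$.
3. *$x_\infty=\infty$ and only (A) holds.* Then every $u_j=1$. Since $(s_j-1)$ is balanced, we have $k-1\le K-2s+1$, and so $(k-1)x\le(1-\varepsilon)\ell$. Thus $f(1,k-1)\sim e^{-(k-1)x}\ge d^{\varepsilon-1}$. Every other reachable pair has $\bar u'\ge k$, and so has value $o(f(1,k-1))$.

This proves (12). By Proposition 1, only deviations with $(u',\bar u')=(u_i,\bar u_i)$ remain. In these, player $i$ cancels exactly $s_i-u_i$ opposing seeds. Any new live seed lies on a vertex that is free in $S$, so $D_i'\le D_i$.

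Suppose player $i$ cancels the same seeds as before. Then its set of live seeds has changed. Lemma 5 gives $D_i-D_i'\ge\gamma$, and $D_i-D_i'\ge c_2\sqrt{dL}$ if some new seed is not high. By Lemma 6, the deviation is unprofitable.

Finally, suppose player $i$ cancels a different set. Then $u_i<s_i$, so we are in case 2 or 3. In these cases $x\ge c$ and $\beta\ge cd^\varepsilon$. The seeds cancelled in $S$ have the largest degrees, so $\sum_{j\ne i}D_j$ rises by at least $\gamma$. Lemma 2(i) gives
$$b'-b\ge\xi\gamma/2,\qquad a'\le a+O(\xi E),\qquad \rho'/\rho=1+O(\xi E).$$
Since $a\ge c$, $E=o(\gamma)$ and $\xi\gamma=o(1)$, it follows that $\beta-\beta'\ge c\beta\xi\gamma$.

The other terms of (3) cannot make up this loss. The first sum rises by at most $O(\xi E)$. In Lemma 3(i) we have $y'\ge cd^\varepsilon$, so $\tau'=O(d^{-10}+\lambda L)$. Lastly,
$$\frac{\sqrt{\lambda L\beta}+\lambda L}{\beta\xi}=O\Big(\sqrt{Ld^{2-T}/\beta}\Big)=O(\sqrt L)=o(\gamma),$$
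where for $T=1$ we used $x\le1$, and hence $\beta\ge cd$. Thus $U_i(S')<U_i(S)$. ∎

**Example 1.** Take three players with two seeds each, so that $K-2s+1=3$. For $x<\chi_1$ we have $u^*=(2,2,2)$, and (A) holds. For $x>\chi_1$ we have $u^*=(1,1,1)$, and (A) fails because three cancelled seeds cannot be paired. Under the hypotheses of Theorem 3, whp there is no equilibrium exactly when
$$\ln\frac{1+\sqrt5}2<x<\frac13\ln d .$$
For every fixed integer $t\ge3$, equilibria therefore vanish at $d\sim(\chi_1n)^{1/t}$ and return at $d\sim\big(n\ln n/(3t)\big)^{1/t}$. Both thresholds are sharp.

**Example 2.** Take two players with two seeds each. Condition (A) always holds, so under the hypotheses of Theorem 3 an equilibrium exists whp. However, for $\chi_1<x<\ln d$, every equilibrium has both players spending one seed on a common vertex.

## VII. Conclusion

We have shown that the single-seed diffusion game with a fixed number of players has an equilibrium whp on $G(n,p)$ for all $p\ge\ln n/n$. For fixed budgets and $\ln^4n\le np\le\sqrt n$, we characterized existence away from explicit thresholds, and we found that it can fail and recover an unbounded number of times as the density grows.

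Several questions remain open. Our methods do not cover bounded mean degree, or a number of players that grows with $n$. For multiple seeds, we have not determined the behavior at the thresholds or outside the stated range of degrees.
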